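# Undercoverage of shortest Bayesian bootstrap credible sets for population quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan and Hofmann (2019) show that smoothed Bayesian bootstrap intervals for a central quantile have $O(n^{-3/2}[\log(n)]^3)$ coverage error when the endpoint ranks are fixed in advance. We show that this accuracy does not extend to the shortest credible interval. Under the same smoothness assumption, that interval undercovers by $\kappa n^{-1/3}+o(n^{-1/3})$ for an explicit $\kappa>0$, even with uniform data. Any posterior that matches frequentist probabilities at the order statistics up to $o(n^{-1/3})$ does at least as badly, to leading order, somewhere in an asymmetric Laplace location family. For the shortest union of at most $m$ intervals within a central window, with $m\le n^a$ and $a<1/2$, the smoothed Bayesian bootstrap has error of exact order $(m^2/n)^{1/3}$. Its highest posterior density set fails at first order: nominal 0.95 coverage tends to about 0.885.

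*Keywords and phrases:* cube root asymptotics, highest posterior density, order statistics, truncated variation

*MSC 2020 subject classifications:* Primary 62G15, secondary 62G30, 60J65

## 1 Introduction

We ask how far the agreement between Bayesian bootstrap and frequentist probabilities for a quantile extends. For the continuity-corrected Bayesian bootstrap (CCBB) of Banks (1988), Kaplan and Hofmann (2019) prove that the two agree exactly at order statistics. Between order statistics they differ by $O(n^{-3/2}[\log(n)]^3)$ for smooth densities, and not at all for uniform data. For the Bayesian bootstrap (BB) of Rubin (1981), the difference is $O(n^{-1/2})$. These results concern endpoints with nonrandom ranks, as in one-sided and equal-tailed intervals. Another standard summary of a posterior is its shortest interval, or its highest posterior density (HPD) set.

For those sets the agreement breaks down. Fix the quantile index and the nominal level, and let the density be positive and smooth near the quantile. The shortest CCBB interval then undercovers by exact order $n^{-1/3}$, which is worse than the equal-tailed interval with no smoothing. Raising its level restores coverage, but makes it longer on average than the equal-tailed interval. Allowing $m\le n^a$ pieces in a central window, $a<1/2$, increases the error to order $(m^2/n)^{1/3}$. For the HPD set the error does not vanish. We identify the leading constant in each case.

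A different smoothing cannot repair this while keeping the agreement at order statistics. Our $n^{-1/3}$ lower bound holds, in the worst case over an asymmetric Laplace location family, for every data-dependent distribution whose probabilities at the order statistics are correct to $o(n^{-1/3})$. The reason is an inspection paradox. Such a posterior assigns mass to the gap between two observations according to its rank, whereas the true quantile is more likely to fall in a long gap. Minimizing length favors the short gaps.

Earlier coverage results for quantiles treat fixed or calibrated ranks. They include $n^{-1/2}$ errors for the percentile bootstrap (Hall and Martin, 1989; Falk and Kaufmann, 1991) and smaller errors for interpolated intervals (Beran and Hall, 1993; Ho and Lee, 2005; Goldman and Kaplan, 2017). Hjort and Petrone (2007) give first-order theory for Dirichlet process posteriors. In regular parametric models, HPD intervals have $O(n^{-1})$ coverage error (Peers, 1968). Frey (2013) corrects the undercoverage of shortest prediction intervals, and Liu et al. (2015) study Monte Carlo error in shortest credible intervals. The errors found here occur with the exact posterior. We know of no earlier coverage expansion for these sets.

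Several of our tools are borrowed. The cube root rate is familiar from the shorth (Kim and Pollard, 1990). The constant for one interval is an expected maximum studied by Daniels and Skyrme (1985) and Janson et al. (2010). Our factor $4/3$ extends a known identity between that maximum and its location (Janson, 2013), and we obtain it by a perturbation argument like that of Pimentel (2014). For many intervals we use truncated variation (Łochowski and Miłoś, 2013) and two-sided reflection (Harrison, 1985). Conditioning on spacings follows Pitman (1939).

Section 2 defines the posteriors. Sections 3 and 4 treat intervals and disconnected sets, Section 5 evaluates the constants, and Section 6 concludes. Proofs are in Appendix A.

**Notation** The standard normal density and CDF are $\phi$ and $\Phi$, and $F_\beta(\cdot;a,b)$ is the Beta$(a,b)$ CDF. The length of a set $A$ is $|A|$, and $\mathrm E[Z;\mathcal E]$ means $\mathrm E[Z\mathbb 1_{\mathcal E}]$. Constants $C$ may change from line to line.

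## 2 Setup

The sample $\mathbf Y$ has order statistics $Y_{n:1}<\dots<Y_{n:n}$. Fix $\tau,\alpha\in(0,1)$, let $q$ be the population $\tau$-quantile, and put
$$z=\Phi^{-1}(1-\alpha/2),\qquad N=\sqrt{n\tau(1-\tau)},\qquad k_0=\lfloor n\tau\rfloor,\qquad J=\lceil N\log n\rceil .$$
The *central window* is $\mathcal W=[Y_{n:k_0-J},Y_{n:k_0+J}]$. Throughout, $n$ is large.

By a *posterior* we mean any probability measure $\Pi(\cdot\mid\mathbf Y)$ on $\mathbb R$ that depends measurably on the data. It need not arise from a prior. For a continuous population, $\mathrm P(Y_{n:k}<q)=F_\beta(\tau;k,n+1-k)$. We call $\Pi$ *$\delta_n$-matching* if, for every sample without ties,
$$\max_{1\le k\le n}\bigl|\Pi((Y_{n:k},\infty)\mid\mathbf Y)-F_\beta(\tau;k,n+1-k)\bigr|\le\delta_n. \tag{1}$$
We call $\Pi$ *local* if its restriction to $\mathcal W$, recentered at $Y_{n:k_0}$, depends only on the $2J$ spacings in $\mathcal W$.

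The BB places Dirichlet$(1,\dots,1)$ weights on the observations and takes the $\tau$-quantile of the result. The CCBB instead spreads $n+1$ such weights uniformly over the gaps between observations. For the two outer gaps, any convention that gives the posterior a density may be used.

Both posteriors are local. By Theorem 1 and Corollary 1.1 of Kaplan and Hofmann (2019), the CCBB has $\delta_n=0$ and the BB has $\delta_n=O(n^{-1/2})$. The ordinary bootstrap distribution of the sample quantile is also local, with $\delta_n=O(n^{-1/2})$ by the Berry–Esseen theorem. Replacing the uniform spreading in the CCBB by any continuous, data-dependent spreading within gaps keeps $\delta_n=0$.

For lower bounds, $\mathrm P_q$ denotes iid sampling from the asymmetric Laplace density
$$\tau(1-\tau)\exp\{-(y-q)(\tau-\mathbb 1\{y<q\})\}, \tag{2}$$
which is Lipschitz and has $\tau$-quantile $q$.

## 3 Results for shortest intervals

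For a fixed population we use the conditions of Kaplan and Hofmann (2019).

**Assumption A1.** The observations are iid with continuous CDF $F$.

**Assumption A2.** Near $q$, $F$ has a twice continuously differentiable density $f$, and $f(q)>0$.

Let $\mathcal I$ be the shortest closed interval with posterior probability at least $1-\alpha$, taking the leftmost if there are several. For a two-sided standard Brownian motion $W$, put
$$M_1=\mathrm E\max_u\{\sqrt2\,W(u)-u^2\}=1.2551\ldots,\qquad \kappa=\frac{4M_1\phi(z)}{3[z\tau(1-\tau)]^{1/3}} . \tag{3}$$
The numerical value follows from Janson et al. (2010, eqs. (1.8) and (2.5)).

**Theorem 1.** *Let $\Pi$ be $\delta_n$-matching with $\delta_n=o(n^{-1/3})$.*

*(i) If $\Pi$ is local and A1 and A2 hold, then*
$$\mathrm P(q\in\mathcal I)=1-\alpha-\kappa n^{-1/3}+o(n^{-1/3}).$$

*(ii) Whether or not $\Pi$ is local,*
$$\inf_{0\le q\le1}\mathrm P_q(q\in\mathcal I)\le\int_0^1\mathrm P_q(q\in\mathcal I)\,dq=1-\alpha-\kappa n^{-1/3}+o(n^{-1/3}).$$

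Part (i) gives the same leading error for the CCBB, the BB, and the ordinary bootstrap, for every population satisfying the assumptions. Part (ii) shows that no posterior can make both the discrepancy (1) and the worst-case coverage error of its shortest interval $o(n^{-1/3})$. This is so even if the posterior is designed with knowledge of (2). Some condition like (1) is needed, since the flat-prior posterior for (2) has exact shortest intervals.

To see where the rate comes from, move both equal-tailed endpoints by about $u$ posterior standard deviations, keeping the probability fixed. In these units, curvature adds about $zu^2$ to the length, while the random spacings change it by order $n^{-1/4}|u|^{1/2}$. The best shift has order $n^{-1/6}$, and both terms then have order $n^{-1/3}$.

Since $\kappa$ is known, one might simply raise the nominal level. Let $\mathcal I^*$ be the shortest interval at level $1-\alpha+\kappa n^{-1/3}$, and let $\mathcal I^{\rm ET}$ be the equal-tailed interval at level $1-\alpha$. Put $\sigma=N/[nf(q)]$.

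**Corollary 1.1.** *Under the conditions of Theorem 1(i), both $\mathcal I^*$ and $\mathcal I^{\rm ET}$ have coverage $1-\alpha+o(n^{-1/3})$, and*
$$\mathrm E\min\{|\mathcal I^*|,1\}-\mathrm E\min\{|\mathcal I^{\rm ET}|,1\}=\sigma n^{-1/3}\left[\frac{\kappa}{4\phi(z)}+o(1)\right].$$

At equal coverage, then, the "shortest" interval is the longer one. Restoring coverage costs $4/3$ of the length that the minimization saved. The truncation at 1 only avoids moment assumptions.

## 4 Results for disconnected credible sets

Let $\mathcal C_m$ minimize total length among unions of at most $m$ closed subintervals of $\mathcal W$ with posterior probability at least $1-\alpha$. Ties are broken lexicographically in the endpoints. The window excludes CCBB posterior probability smaller than any power of $1/n$.

The constant now comes from the following problem. Let $W_1,W_2$ be independent two-sided standard Brownian motions. Consider pairs $(S_1,S_2)$ in which each $S_j$ is the union of a half-line $(-\infty,a_j]$ and some bounded intervals, with at most $m-1$ bounded intervals in total. Write $\Delta_j=\mathbb 1_{S_j}-\mathbb 1_{(-\infty,0]}$, and call the pair *admissible* if $\int\Delta_1+\int\Delta_2=0$. Taking the supremum over admissible pairs, define
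$$\mathcal M_m=\sup\sum_{j=1}^2\int\Delta_j(u)\,[dW_j(u)-u\,du],\qquad M_m=\mathrm E\,\mathcal M_m . \tag{4}$$
For $m=1$ the objective is $W_1(a_1)+W_2(-a_1)-a_1^2$, so this agrees with (3).

**Theorem 2.** *(i) Let $1\le m=m_n\le n^a$ for a fixed $a<1/2$, and let $\Pi$ be $\delta_n$-matching with $\delta_n=o((mn)^{-1/3})$. If $\Pi$ is local and A1 and A2 hold, then*
$$\mathrm P(q\in\mathcal C_m)=1-\alpha-\frac{4M_m\phi(z)}{3[zn\tau(1-\tau)]^{1/3}}\,[1+o(1)].$$
*Whether or not $\Pi$ is local, the same expansion holds for $\int_0^1\mathrm P_q(q\in\mathcal C_m)\,dq$.*

*(ii) For every $m$, $M_1\le M_m\le\frac32(\pi^2/3)^{1/3}(m+1)^{2/3}$. As $m\to\infty$, $M_m/m^{2/3}\to\frac32(\pi^2/3)^{1/3}$.*

The condition on $\delta_n$ holds for all three bootstraps in Section 2. When $m\to\infty$ in the stated range, the undercoverage is asymptotic to
$$2\phi(z)\left[\frac{\pi^2m^2}{3zn\tau(1-\tau)}\right]^{1/3}.$$
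This suggests a nonvanishing error once $m$ is comparable to $\sqrt n$, the number of gaps that carry most of the posterior. Theorem 3 confirms this for HPD sets.

If $\Pi$ has density $p$, an HPD set $\mathcal H$ is any measurably chosen set with posterior probability $1-\alpha$ such that $\{p>c\}\subseteq\mathcal H\subseteq\{p\ge c\}$ for some cutoff $c$.

**Theorem 3.** *(i) For the CCBB under A1 and A2,*
$$\mathrm P(q\in\mathcal H)\to1-\alpha-\lambda\int\phi(x)^2e^{-\lambda\phi(x)}\,dx,$$
*where $\lambda>0$ is the unique solution of $\int\phi(x)e^{-\lambda\phi(x)}\,dx=\alpha$.*

*(ii) For every $O(n^{-1/2})$-matching posterior with a density,*
$$\limsup_{n\to\infty}\ \inf_{0\le q\le1}\mathrm P_q(q\in\mathcal H)<1-\alpha .$$

## 5 Numerical values

Table 1 evaluates (3).

Table 1: The constant $\kappa$ in Theorem 1

| $1-\alpha$ | $\tau=0.5$ | $\tau=0.25$ | $\tau=0.1$ |
|---|---|---|---|
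| 0.90 | 0.232 | 0.255 | 0.326 |
| 0.95 | 0.124 | 0.137 | 0.174 |
| 0.99 | 0.028 | 0.031 | 0.039 |

For a nominal 0.95 interval for the median with $n=1000$, the leading term increases noncoverage from 0.050 to 0.062. This is an asymptotic approximation, and the remainder may matter at that sample size.

At the same level, quadrature in Theorem 3(i) gives $\lambda\approx19.3$ and limiting coverage of about 0.885. The HPD set thus misses the quantile more than twice as often as stated, for every fixed $\tau$.

## 6 Conclusion

The high-order accuracy of the CCBB does not carry over from intervals with fixed ranks to shortest intervals. Under A1 and A2, the latter have coverage error of exact order $n^{-1/3}$, and the HPD set has the wrong limiting coverage. In the worst case over (2), no smoothing that preserves exactness at order statistics avoids either failure. With Corollary 1.1, this favors reporting equal-tailed intervals. We have not treated extreme quantiles or the transition at $m$ of order $\sqrt n$.

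## A Proofs

### A.1 Preliminaries

We treat two settings together.

- **Setting (a).** A1 and A2 hold, $\Pi$ is local, and $\mathcal D$ is the $\sigma$-field generated by the spacings in $\mathcal W$.
- **Setting (b).** The quantile $q$ is uniform on $[0,1]$, the data follow $\mathrm P_q$ given $q$, and $\mathcal D$ is generated by $\mathbf Y$. Here $f(q)=\tau(1-\tau)$, so $\sigma=1/N$.

Put $\varepsilon=N^{-1/2}$, $L=J/N$, and $X=(q-Y_{n:k_0})/\sigma$. Let $G$ be the increasing, piecewise linear function with
$$G(j/N)=(Y_{n:k_0+j}-Y_{n:k_0})/\sigma .$$
We express posteriors and credible sets in the coordinate $(y-Y_{n:k_0})/\sigma$. The window is then $G([-L,L])$, and $\mathcal C_m$ is $\mathcal D$-measurable in both settings.

The symbol $\tilde O(b)$ denotes a quantity bounded in absolute value by $b(\log n)^C$, with $C$ nonrandom.

**Lemma 1.** *On a suitable probability space there are iid standard exponentials $E_j$, a two-sided standard Brownian motion $B$, and an event $\mathcal E$ on which, uniformly for $|j|\le3J$, $|x|,|x'|\le3L$, and $|y|\le2L$,*
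$$N[G((j+1)/N)-G(j/N)]=E_j[1+\tilde O(\varepsilon^2)], \tag{5}$$
$$G(x)=x+\varepsilon B(x)+\tilde O(\varepsilon^2),\qquad B(x)-B(x')=\tilde O(|x-x'|^{1/2}+\varepsilon), \tag{6}$$
$$h(y)=\phi(y)+\tilde O(\varepsilon),\qquad \mathrm P(|X|>2L\mid\mathcal D)\le1/n . \tag{7}$$
*Here $h$ is the conditional density of $X$ given $\mathcal D$. Moreover, $\mathrm P(\mathcal E^c)$ is $O(n^{-2})$ in setting (a) and $O(n^{-1/2}\log n)$ in setting (b).*

*Proof.* Write $F(Y_{n:k})=\Gamma_k/\Gamma_{n+1}$, where the $\Gamma_k$ are partial sums of iid standard exponentials, and put $E_j=\Gamma_{k_0+j+1}-\Gamma_{k_0+j}$. Outside an event of probability $O(n^{-2})$, we have $\Gamma_{n+1}/n=1+\tilde O(n^{-1/2})$ and $F(Y_{n:k_0+j})=\tau+\tilde O(n^{-1/2})$ for $|j|\le3J+1$. In both settings $(F^{-1})'$ is Lipschitz near $\tau$, which gives (5).

By Komlós et al. (1976), the first $k$ centered exponential partial sums can be coupled with a Brownian motion so that the maximal discrepancy exceeds $C\log k+x$ with probability at most $Ce^{-x/C}$. Apply this on each side of $k_0$ and rescale to obtain $B$. The second part of (6) follows from Gaussian tail bounds, the reflection principle, and a union bound over the grid $j/N$. The first part then follows from (5) and the coupling. In particular, $G(x)=x+\tilde O(\varepsilon)$.

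Binomial tail bounds give $\mathrm P(|X|>2L)=O(n^{-3})$, so Markov's inequality gives the second part of (7). For the first part it suffices, by integration and normalization, to show
$$(\log h)'(y)=-y+\tilde O(\varepsilon),\qquad |y|\le2L. \tag{8}$$

In setting (a), let $\xi=Y_{n:k_0}-q=-\sigma X$ and $y_j=q+\xi+\sigma G(j/N)$. For $|\xi|\le2L\sigma$, the conditional log density of $\xi$ is, up to a constant,
$$\ell(\xi)=(k_0-J-1)\log F(y_{-J})+\sum_{|j|\le J}\log f(y_j)+(n-k_0-J)\log[1-F(y_J)].$$
Since $F(y_{\pm J})=\tau\pm J/n+f(q)\xi+\tilde O(n^{-3/4})$,
$$\frac{k_0-J-1}{F(y_{-J})}=n-\frac{nf(q)\xi}{\tau}+\tilde O(n^{1/4}),\qquad \frac{n-k_0-J}{1-F(y_J)}=n+\frac{nf(q)\xi}{1-\tau}+\tilde O(n^{1/4}).$$
Hence
$$\ell'(\xi)=-\frac{\xi}{\sigma^2}-n[f(y_J)-f(y_{-J})]+\sum_{|j|\le J}\frac{f'(y_j)}{f(y_j)}+\tilde O(n^{1/4}).$$
By A2, both $n[f(y_J)-f(y_{-J})]$ and the sum equal $2Jf'(q)/f(q)+\tilde O(n^{1/4})$. They cancel to that order, and changing variables gives (8).

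In setting (b), remove from $\mathcal E$ the event $Y_{n:k_0}\notin[2L\sigma,1-2L\sigma]$, which has probability $O(L\sigma)$. Then (2) gives, almost everywhere,
$$(\log h)'(y)=\sigma\bigl[n\tau-\#\{i:Y_i<Y_{n:k_0}+\sigma y\}\bigr]=-G^{-1}(y)+O(1/N),$$
which implies (8). □

Put $\bar\delta=\delta_n+n^{-1/2}$. Since $F_\beta(\tau;k,n+1-k)=\mathrm P(\mathrm{Bin}(n,\tau)\ge k)$, condition (1), monotonicity, and the Berry–Esseen theorem give
$$\Pi(G(I)\mid\mathbf Y)=\int_I\phi+O(\bar\delta),\qquad \mathrm P(X\in G(I))=\int_I\phi+O(n^{-1/2}), \tag{9}$$
uniformly over intervals $I\subseteq[-L,L]$. The first bound holds for every sample. The second is for nonrandom $I$.

### A.2 Proof of Theorem 2(ii)

We also prove a localization statement needed later. Let $\mathcal M_m(T)$ be the supremum in (4) over admissible pairs whose $\Delta_j$ vanish outside $[-Tm^{1/3},Tm^{1/3}]$. For any sequence $m=m_n$, any $T_n\to\infty$, and any events $\mathcal E_n$ with probability tending to one,
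$$\mathrm E[\mathcal M_m(T_n);\mathcal E_n]/M_m\to1. \tag{10}$$

*Proof.* **A penalized problem.** Let $\Xi(s)=W(s)-\int_0^s\mu$, where $\mu(s)=\mu_0+s$. For a union $P$ of $\#P$ disjoint intervals, let $\Xi(P)$ be the sum of the increments of $\Xi$ over them.

Fix $b>0$ and a horizon $s_*$. Let $Z=\Xi+K^0-K^b$ be the two-sided Skorokhod reflection of $\Xi$ in $[0,b]$. Thus $K^0$ and $K^b$ are continuous and nondecreasing, start at zero, and increase only when $Z=0$ and $Z=b$, respectively. We claim
$$\max_{P\subseteq[0,s_*]}\{\Xi(P)-b\,\#P\}=K^b(s_*). \tag{11}$$
On any interval, the increment of $\Xi$ is at most $b$ plus the increment of $K^b$. This proves "$\le$". For equality, take each of the finitely many excursions of $Z$ from 0 that reach $b$ by time $s_*$. Use the interval from its start to its last visit to $b$ in $[0,s_*]$. On each such interval $K^0$ is constant, and together they contain all the increase of $K^b$.

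Now let
$$g(s,x)=\int_0^x\frac{e^{2\mu(s)v}-1}{e^{2\mu(s)b}-1}\,dv,\qquad 0\le x\le b,$$
with the value at $\mu(s)=0$ defined by continuity. Then $g_x(s,0)=0$, $g_x(s,b)=1$, $0\le g_x\le1$, and
$$\tfrac12g_{xx}-\mu g_x=\frac{\mu}{e^{2b\mu}-1}.$$
The integrand defining $g$ is the CDF of an exponentially tilted uniform law, so it decreases in $s$. Therefore $0\le-g_s(s,x)\le-g_s(s,b)$, and the latter has time integral at most $b$. Itô's formula for $g(s,Z(s))$ gives
$$K^b(s_*)=\int_0^{s_*}\frac{\mu(s)}{e^{2b\mu(s)}-1}\,ds+\int_0^{s_*}g_x\,dW-\eta,\qquad 0\le\eta\le2b. \tag{12}$$
The stochastic integral has mean zero and variance at most $s_*$.

**Upper bound.** Split both integrals in (4) at zero. The objective becomes $\sum_{i=1}^4\Xi_i(P_i)$, where the $\Xi_i$ are independent copies of $W(s)-s^2/2$ on $s\ge0$. The sets $P_i$ record where $\Delta_j\ne0$. Counting endpoints gives $\sum_i\#P_i\le m+1$.

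Apply (11) and (12) with $\mu_0=0$ and let $s_*\to\infty$. Since $\int_0^\infty x/(e^{2x}-1)\,dx=\pi^2/24$,
$$M_m\le b(m+1)+\frac{\pi^2}{6b^2}.$$
Minimizing over $b$ gives the stated upper bound. The inequality $M_m\ge M_1$ is immediate.

**Lower bound.** Fix $T$, let $m\to\infty$, and put $c=[\pi^2/(3m)]^{1/3}$. For fixed $\nu\in\mathbb R$ and $\beta>0$, use (11) and (12) with $\mu_0=\nu/c$, $b=\beta c$, and $s_*=T/c$. They give, in probability,
$$c^2\max_{P\subseteq[0,T/c]}\Bigl\{\Xi_i(P)-\frac{\nu}{c}|P|-\beta c\,\#P\Bigr\}\to\Psi(\nu,\beta)\equiv\int_\nu^{\nu+T}\frac{x\,dx}{e^{2\beta x}-1}.$$
Let $P_i$ be the maximizer at $(\nu,\beta)=(0,1)$. The left side is at least its value at $(0,1)$ minus $\nu c|P_i|+(\beta-1)c^3\#P_i$. Taking difference quotients from both sides therefore shows that, in probability,
$$c|P_i|\to-\Psi_\nu(0,1),\qquad c^3\#P_i\to a_T\equiv\int_0^T\frac{x^2\,dx}{2\sinh^2x},\qquad c^2\,\Xi_i(P_i)\to\Psi(0,1)+a_T .$$
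Here $a_T<a_\infty=\pi^2/12$. By the choice of $c$, we have $\sum_i\#P_i\le m-2$ with probability tending to one.

The four scaled lengths $c|P_i|$ have the same limit, so the corresponding pair has $\int\Delta_1+\int\Delta_2=o_p(1/c)$. Cancel this imbalance by adding one interval of length $o_p(1/c)$, starting at $T/c$, on a half-line of the appropriate sign. The objective changes by $o_p(c^{-2})$. With probability tending to one, the resulting pair is admissible and its $\Delta_j$ vanish outside $[-(T+1)/c,(T+1)/c]$.

As $T\to\infty$, $4[\Psi(0,1)+a_T]\to\pi^2/2$. Also,
$$\frac{\pi^2}{2c^2}=\frac32\left(\frac{\pi^2}{3}\right)^{1/3}m^{2/3}.$$
All the suprema are nonnegative, so the lower bound in probability gives one in expectation. With the upper bound, this proves the limit in Theorem 2(ii), and it proves (10) when $m\to\infty$. For constant $m$, (10) follows from monotone convergence and integrability. A general sequence reduces to these cases by passing to subsequences. □

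### A.3 Proof of Theorem 2(i)

*Proof.* The argument is unchanged if $\alpha$ depends on $n$ and converges in $(0,1)$. Put
$$t=(m/N)^{1/3},\qquad \rho_n=\varepsilon^{4/3}z^{-1/3}M_m .$$
By Theorem 2(ii), $\rho_n$ has exact order $t^2$. The hypotheses imply that $t$ is bounded by a negative power of $n$, and that $m\bar\delta$ and $\mathrm P(\mathcal E^c)$ are $o(t^2)$. Also $\varepsilon\le t^{3/2}$.

We work on $\mathcal E$, where all remainders have nonrandom bounds. Write $B(I)$ for the increment of $B$ over $I$. By (6) and Cauchy–Schwarz, any $O(m)$ disjoint intervals in $[-L,L]$ with total length $l$ satisfy
$$\varepsilon\sum_I|B(I)|=\tilde O(t^{3/2}l^{1/2}+t^3). \tag{13}$$

Let $A_0=[-z,z]$. For a union $A$ of at most $m$ closed intervals in $[-L,L]$, put $\Delta=\mathbb 1_A-\mathbb 1_{A_0}$ and
$$R(A)=-\varepsilon\int\Delta\,dB,\qquad V(A)=\int\Delta\Bigl[1-\frac{\phi}{\phi(z)}\Bigr],\qquad \gamma(A)=\int\Delta\phi .$$
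The integrand of $V$ is nonnegative, and $\int\Delta=V+\gamma/\phi(z)$. By (6) and (9), for a constant $C_0$,
$$|G(A)|-|G(A_0)|=V(A)-R(A)+\frac{\gamma(A)}{\phi(z)}+\tilde O(t^3), \tag{14}$$
$$\bigl|\Pi(G(A)\mid\mathbf Y)-(1-\alpha)-\gamma(A)\bigr|\le C_0m\bar\delta . \tag{15}$$

Write $\mathcal C_m=G(\hat A)$, and use hats for quantities evaluated at $\hat A$. By (15), $\hat\gamma\ge-C_0m\bar\delta$. Also $\hat\gamma\le C_0m\bar\delta$, since otherwise a component could be shortened while keeping posterior probability at least $1-\alpha$. Thus $\hat\gamma=o(t^2)$.

For $|u|\le z$, define
$$W_1(u)=B(z)-B(z+u),\qquad W_2(u)=B(-z-u)-B(-z).$$
These use disjoint increments of $B$. Extend them to independent two-sided Brownian motions.

Suppose $\Delta$ vanishes at distances greater than $w=o(1)$ from $\pm z$. The maps $u\mapsto z+u$ and $u\mapsto-z-u$ identify $A$ with a pair $(S_1,S_2)$, which is admissible exactly when $\int\Delta=0$. Because $1-\phi(z+u)/\phi(z)=zu[1+O(u)]$,
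$$R(A)=\varepsilon\sum_j\int\Delta_j\,dW_j,\qquad V(A)=[1+O(w)]\,z\sum_j\int\Delta_j(u)\,u\,du . \tag{16}$$
For $\theta>0$, let $H_\theta$ be the supremum of $\sum_j\int\Delta_j[\theta\varepsilon\,dW_j-zu\,du]$ over admissible pairs. Brownian scaling by $(\theta\varepsilon/z)^{2/3}$ gives $\mathrm EH_\theta=\theta^{4/3}\rho_n$.

Let $H'$ be the supremum for $\theta=1$ when the $\Delta_j$ must vanish for $|u|>t\log n$. By (10), $\mathrm E[H';\mathcal E]=[1+o(1)]\rho_n$. Both $H_\theta$ and $H'$ are nonnegative.

**Step 1: a lower bound on the length saved.** Take a pair within $t^3$ of attaining $H'$, and let $A$ be the corresponding set. By (16), $R(A)-V(A)=H'+\tilde O(t^3)$. Also, $\gamma(A)=-\phi(z)V(A)$ is nonpositive and is $\tilde O(t^2)$.

Replace $A$ by $A\cup[0,z+v]$, increasing $v$ from $-t\log n$ until $\gamma=C_0m\bar\delta$. This happens before $v=4t\log n$. No component is added, since $0\in A$. The added set has length $\tilde O(t^2)$ and lies within $\tilde O(t)$ of $z$. Hence $V$ changes by $\tilde O(t^3)$ and, by (13), $R$ changes by $\tilde O(t^{5/2})$.

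By (15), the image of the new set has posterior probability at least $1-\alpha$. Minimality of $\mathcal C_m$ and (14) now give
$$\hat R-\hat V\ge H'-o(t^2). \tag{17}$$

**Step 2: the size of the perturbation.** Let $D=\int|\hat\Delta|\le2L$. Since
$$|1-\phi(x)/\phi(z)|\ge C^{-1}\min\{\,\bigl||x|-z\bigr|,1\}, \tag{18}$$
we have $\hat V\ge D^2/(CL)$. By (17), $\hat V\le\hat R+t^2$. Then (13) gives $D^2=\tilde O(t^{3/2}D^{1/2}+t^2)$, and so
$$D=\tilde O(t),\qquad \hat R=\tilde O(t^2),\qquad \hat V=\tilde O(t^2). \tag{19}$$

**Step 3: an upper bound for each $\theta$.** Since $D=o(t^{1/3})$, we can choose $w\in(t^{1/3},2t^{1/3})$ so that $\hat\Delta$ vanishes near all four points $\pm z\pm w$. Set $\hat\Delta$ to zero where $\bigl||x|-z\bigr|>w$. This creates no new endpoints and does not increase $V$. By (18) and (19), it changes the set in length $\tilde O(t^{5/3})$. The new set therefore has $\int\Delta=\tilde O(t^{5/3})$.

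Next make $\int\Delta$ zero. If it is negative, take the union with $[0,z+v]$ for a suitable $v\in[-w,D]$. If it is positive, intersect with $(-\infty,z+v]$ for a suitable $v\in[-D,w]$. Such a $v$ exists by continuity, and neither operation adds a component.

This second change also has length $\tilde O(t^{5/3})$. It increases $|\Delta|$ only within distance $D$ of $z$, so it increases $V$ by at most $\tilde O(t^{8/3})$. By (13), the two changes alter $R$ by $\tilde O(t^{7/3})$.

The final set corresponds to an admissible pair and has $V=\tilde O(t^2)$. Thus (16) gives, for each fixed $\theta>0$,
$$\theta\hat R-\hat V\le H_\theta+\tilde O(t^{7/3}). \tag{20}$$

**Step 4: separating $\hat R$ from $\hat V$.** Put $r_n=\mathrm E[\hat R;\mathcal E]/\rho_n$ and $v_n=\mathrm E[\hat V;\mathcal E]/\rho_n$. By (17) and (20),
$$r_n-v_n\ge1-o(1),\qquad \theta r_n-v_n\le\theta^{4/3}+o(1).$$
Subtracting gives $(\theta-1)r_n\le\theta^{4/3}-1+o(1)$. Let $n\to\infty$, and then let $\theta\to1$ from each side. Together with the case $\theta=1$, this yields
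$$r_n\to\tfrac43,\qquad r_n-v_n\to1. \tag{21}$$

**Step 5: coverage.** Both $G(\hat A)$ and $G(A_0)$ are $\mathcal D$-measurable. On $\mathcal E$, we have $h(G(x))=\phi(x)+\tilde O(\varepsilon)$ and $\int|\hat\Delta|\,dG=\tilde O(t)$. The difference between their conditional coverage probabilities is therefore
$$\int\hat\Delta(x)h(G(x))\,dG(x)=\hat\gamma+\int\hat\Delta(x)\phi(x)\,d[G(x)-x]+\tilde O(\varepsilon t). \tag{22}$$

Split $\{\hat\Delta\ne0\}$ into $O(m)$ intervals $I$ on which $\hat\Delta$ is constant. Let $x_I$ minimize $|\phi-\phi(z)|$ on the closure of $I$. Integration by parts and (6) give
$$\int_I\phi\,d[G(x)-x]=\varepsilon\phi(x_I)B(I)+\tilde O(\varepsilon|I|+\varepsilon^2).$$
Since $\sum_I|\phi(x_I)-\phi(z)|^2|I|\le C\hat V$, Cauchy–Schwarz gives
$$\varepsilon\sum_I|\phi(x_I)-\phi(z)|\,|B(I)|=\tilde O(t^{3/2}\hat V^{1/2}+t^3)=\tilde O(t^{5/2}).$$
So (22) equals $-\phi(z)\hat R+o(t^2)$.

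Off $\mathcal E$, the difference of conditional probabilities is at most one in absolute value. Taking expectations and using (9) and (21),
$$\mathrm P(X\in G(\hat A))=1-\alpha-\tfrac43\phi(z)\rho_n+o(t^2).$$
As $\varepsilon^{4/3}=[n\tau(1-\tau)]^{-1/3}$, this is the result in both settings. □

### A.4 Proofs of Theorem 1 and Corollary 1.1

*Proof of Theorem 1.* Choose $x_0$ with $2\Phi(-x_0)<1-\alpha$. By (9), every interval with posterior probability at least $1-\alpha$ meets $G([-x_0,x_0])$. On $\mathcal E$, such an interval has standardized length at least $L-x_0-o(1)$ if it leaves the window. In contrast, $G([-z-1,z+1])$ has enough probability and bounded length. Thus $\mathcal I=\mathcal C_1$ on $\mathcal E$, and Theorem 2(i) applies with $m=1$. □

*Proof of Corollary 1.1.* We are in setting (a) with $m=1$, so $\kappa n^{-1/3}=\frac43\phi(z)\rho_n$. The coverage of $\mathcal I^*$ follows from the preceding proofs with $\alpha$ replaced by $\alpha-\kappa n^{-1/3}$. By (9), the equal-tailed endpoints are $G(\pm z+O(\bar\delta))$, which gives the coverage of $\mathcal I^{\rm ET}$.

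Since $\mathrm P(\mathcal E^c)=O(n^{-2})$, (6) gives
$$\mathrm E\min\{|\mathcal I^{\rm ET}|,1\}=\sigma[2z+o(n^{-1/3})].$$
Likewise, (14) and (21) give
$$\mathrm E\min\{|\mathcal I|,1\}=\sigma[2z-\rho_n+o(n^{-1/3})].$$
Raising the level by $\kappa n^{-1/3}$ increases $2z$ by $\frac43\rho_n+o(n^{-1/3})$. To leading order, the difference in the corollary is therefore $\sigma\rho_n/3=\sigma\kappa n^{-1/3}/[4\phi(z)]$. □

### A.5 Proof of Theorem 3

*Proof.* Let $p$ denote the posterior density in the standardized coordinate.

**Part (i).** For $0\le v<1$, Kaplan and Hofmann (2019, eqs. (23)–(24)) show that the CCBB probability above $Y_{n:k}+v(Y_{n:k+1}-Y_{n:k})$ equals
$$\mathrm P(U_{n:k}+v(U_{n:k+1}-U_{n:k})<\tau),$$
where the $U_{n:k}$ are standard uniform order statistics. Write $w_k=\mathrm P(\mathrm{Bin}(n,\tau)=k)$. Conditioning on exactly $k$ uniforms being below $\tau$ shows that minus the derivative in $v$ is
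$$w_k\,\frac{k(n-k)}{\tau(1-\tau)}\int_0^\infty s\Bigl(1-\frac{vs}{\tau}\Bigr)_+^{k-1}\Bigl(1-\frac{(1-v)s}{1-\tau}\Bigr)_+^{n-k-1}ds .$$
After rescaling $s$ by $n$, dominated convergence shows that this is $w_k[1+o(1)]$, uniformly in $v$ and $|k-k_0|\le J$.

Fix $x_0>0$. By (5) and the binomial local limit theorem, on $\mathcal E$,
$$p=[1+o(1)]\,\phi(j/N)/E_j$$
throughout gap $k_0+j$, uniformly for $|j|\le x_0N$. That gap has posterior probability $[1+o(1)]\phi(j/N)/N$. By (7), its conditional probability of containing $X$ is $[1+o(1)]E_j\phi(j/N)/N$.

For fixed $l>0$, apply Chebyshev's inequality to the sums of these two probabilities over the gaps with $E_j\le l\phi(j/N)$. Continuity of the limits in $l$ absorbs the factors $1+o(1)$. Letting $x_0\to\infty$ and using (9) gives
$$\Pi(\{p\ge1/l\}\mid\mathbf Y)\to\int\phi\,(1-e^{-l\phi})\quad\text{in probability},$$
$$\mathrm P(p(X)\ge1/l)\to\int\phi\,[1-(1+l\phi)e^{-l\phi}].$$
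The first limit increases continuously and strictly from 0 to 1. Hence $\lambda$ is unique, and the HPD cutoff converges in probability to $1/\lambda$. Bracketing $\mathcal H$ between two level sets and using the second limit proves (i).

**Part (ii).** Work in setting (b). By (7), the average coverage is $\mathrm E\int_{\mathcal H}\phi+o(1)$. It suffices to bound
$$d\equiv1-\alpha-\int_{\mathcal H}\phi=\int_{\mathcal H}(p-\phi)$$
below by a positive constant, with probability tending to one.

On $\mathcal E$, (6) and (9) give $\int_Ip=\int_I\phi+o(1)$ uniformly over all intervals $I$. Choose $x_0$ with $2\Phi(-x_0)<\alpha/2$. The cutoff $c$ then satisfies $\alpha\le\alpha/2+2x_0c$, so $c\ge c_1\equiv\alpha/(4x_0)$.

If $c>c_2\equiv2\phi(0)$, then $\phi\le p/2$ on $\mathcal H$, so $d\ge(1-\alpha)/2$. Otherwise $c_1\le c\le c_2$. Since $\{\phi>c\}$ is an interval or is empty,
$$
\begin{aligned}
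d&=\int_{\mathcal H\cap\{\phi\le c\}}(p-\phi)+\int_{\{\phi>c\}\setminus\mathcal H}(\phi-p)+o(1)\\
&\ge\int_{\{\phi\le c\}}(p-c)_++\int_{\{\phi>c\}}(c-p)_++o(1).
\end{aligned}\tag{23}
$$

Suppose $c\ge\phi(1)$, so that $G([2,3])\subseteq\{\phi\le c\}$. Divide the gaps there into blocks of $r$ consecutive gaps. By (9) and $\bar\delta=O(1/N)$, we can fix $r$ so that every block has posterior probability at least $2/N$. Each block shorter than $1/(c_2N)$ then contributes at least $1/N$ to the first integral on the last line of (23).

Suppose instead $c<\phi(1)$, so that $G([-1/2,1/2])\subseteq\{\phi>c\}$. By (9), each gap there has posterior probability at most $C_1/N$ for a constant $C_1$. Each gap longer than $(C_1+1)/(c_1N)$ contributes at least $1/N$ to the second integral.

The two length thresholds do not depend on $c$. By (5) and the law of large numbers, the number of such short blocks and the number of such long gaps both exceed a positive constant times $N$, with probability tending to one. This bounds $d$ away from zero and proves (ii). □
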